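\documentclass[conference,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Est}{\mathsf{Est}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Single-Lemma Proof of the Secrecy-Distortion Region for
Degraded ISAC with Transmitter Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Welling, G\"unl\"u, and Yener that determines the strong secrecy-distortion region of a finite-alphabet, physically-degraded sensing and communication channel with transmitter actions, where noiseless feedback is used only for sensing. One estimate of the equivocation of a random code yields both reliability and strong secrecy. The converse shows that the auxiliary random variable can be taken to be the action-input pair. Without degradation, the same code also gives a second-order inner bound for all sufficiently large blocklengths, with secrecy measured in total variation and with unconditional information variances.
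\end{abstract}

\begin{IEEEkeywords}
integrated sensing and communication, wiretap channel, strong secrecy, equivocation
\end{IEEEkeywords}

\section{Introduction}
In integrated sensing and communication (ISAC), one waveform carries a message and probes the surroundings. A target illuminated by that waveform can also listen to it, so reliability, secrecy, and sensing accuracy have to be designed together. Their tradeoff was studied as a secrecy-distortion region in \cite{GBSY}, and transmitter actions that alter the state distribution were added in \cite{WGYactions}. Welling, G\"unl\"u, and Yener then treated the low-latency version, in which feedback serves sensing only. Their main theorem \cite[Theorem~1]{WGY} determines the region for physically-degraded channels under strong secrecy.

Their achievability proof uses output statistics of random binning \cite{OSRB}. It involves two protocols, a Slepian--Wolf lemma, two applications of a binning theorem, the removal of shared randomness, and Fourier--Motzkin elimination. A shorter route is to analyze the classical wiretap code \cite{Wyner,CK} by channel resolvability \cite{Hayashi06,BL}. The shortest version we know is that of Hou and Kramer \cite{HK13,HK14}. It has two separate parts: joint typicality decoding for reliability, and a divergence bound with an exponential estimate of the atypical sequences for secrecy. Recent one-shot treatments also use separate bounds for the two tasks \cite{LiuLi,Wilde}.

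In this paper, one estimate replaces both parts. For a random code of rate $R$ over a channel with mutual information $I\neq R$, the equivocation of the transmitted index is at most $n[R-I]^++o(1)$, where $[x]^+=\max(x,0)$. For $R<I$ this gives reliability, because equivocation bounds the error probability. For $R>I$ it gives strong secrecy through Wyner's chain rule argument, because the remainder is $o(1)$ rather than $o(n)$. The proof of the region thus needs no typical sets, packing lemma, variational distance, or support lemma.

The ingredients are known. Our lemma is an unnormalized counterpart of the weak secrecy lemma of Chia and El Gamal \cite[Lemma~1]{CEG}. Its Jensen step is that of \cite[Eq.~(9)]{HK13}, rewritten as a bound on equivocation; a similar step is applied to the probability of correct decoding in \cite[Theorem~1]{YAG}. Its exponential moment step is a standard device, see \cite{Hayashi11}. Our converse is Wyner's \cite{Wyner}, combined with the per-letter estimator of \cite{GBSY,WGY}. Our contribution is to observe that the bound needed for secrecy already contains the decoding analysis, and to derive the whole theorem from it.

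Section~\ref{sec:model} describes the model, and Section~\ref{sec:asymp} contains the complete proof of the main theorem. Section~\ref{sec:finite}, which that proof does not need, uses the same code to establish a corrected form of the finite blocklength bound in \cite[Theorem~2]{WGY}.

\section{Problem Definition}\label{sec:model}
We use the model of \cite{WGY}. All alphabets are finite and logarithms are binary. The message $M=(M_1,M_2)$ is uniform on $\mathcal{M}_1\times\mathcal{M}_2$, and only $M_2$ has to be hidden. A random action encoder maps $M$ to $A^n$, and a random channel encoder maps $(M,A^n)$ to $X^n$. States and outputs are then generated by the memoryless law $P_{S_1S_2|A}P_{Y_1Y_2|S_1S_2X}$. We abbreviate
\begin{align*}
U=(A,X),\quad B_j=(Y_j,S_j),\quad Z=(Y_1,Y_2).
\end{align*}
The legitimate receiver computes an estimate $\widehat M$ from $B_1^n$, and the eavesdropper observes $B_2^n$. The transmitter obtains the noiseless feedback $Z^n$ and computes state estimates $\widehat S_1^n,\widehat S_2^n$ from $(U^n,Z^n)$. These are scored by
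$d_j(s_j^n,\widehat s_j^n)=\frac1n\sum_i d_j(s_{j,i},\widehat s_{j,i})$, where $0\le d_j\le d_{\max}$.

Since $P_{U^n|M}=P_{A^n|M}P_{X^n|MA^n}$, a pair of encoders is the same thing as an arbitrary conditional distribution $P_{U^n|M}$.

\begin{definition}
The channel is \emph{physically-degraded} if
\begin{align}
P_{Y_1S_1Y_2S_2|AX}=P_{S_1|A}P_{Y_1|S_1X}P_{Y_2S_2|S_1Y_1}.\label{eq:deg}
\end{align}
In that case $U-B_1-B_2$ is a Markov chain.\hfill$\lozenge$
\end{definition}

\section{Asymptotic Limits under Partial Secrecy}\label{sec:asymp}
We begin with the operational definition of the region.

\begin{definition}
A tuple $(R_1,R_2,D_1,D_2)$ is \emph{achievable} if, for every $\delta>0$, there are $n\ge1$, encoders, a decoder, and estimators with $\log|\mathcal{M}_j|=nR_j$ and
\begin{align}
\Pr[\widehat M\neq M]&\le\delta &&\text{(reliability)}\label{eq:rel}\\
I(M_2;B_2^n)&\le\delta &&\text{(strong secrecy)}\label{eq:sec}\\
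\E[d_j(S_j^n,\widehat S_j^n)]&\le D_j+\delta &&\text{(distortion)}\label{eq:dist}
\end{align}
for $j=1,2$. The closure of the set of achievable tuples is denoted by $\mathcal{R}_{\mathrm{PS,Act}}$.\hfill$\lozenge$
\end{definition}

The following is \cite[Theorem~1]{WGY}, with the choice $V=(A,X)$ made explicit.

\begin{theorem}\label{thm:main}
For a physically-degraded channel, $\mathcal{R}_{\mathrm{PS,Act}}$ consists of the tuples with $R_1,R_2\ge0$ that satisfy
\begin{align}
R_1+R_2&\le I(V;Y_1,S_1)\label{eq:sum}\\
R_2&\le I(V;Y_1,S_1)-I(V;Y_2,S_2)\label{eq:r2}\\
D_j&\ge \E[d_j(S_j,\widehat S_j)],\qquad j=1,2\label{eq:d}
\end{align}
for some $P_{VAX}$. Here the joint distribution is $P_{VAX}$ times \eqref{eq:deg}, and $\widehat S_j=\Est_j(U,Z)$, where
\begin{align}
\Est_j(u,z)=\mathop{\mathrm{argmin}}_{\tilde s\in\widehat{\mathcal S}_j}
\sum_{s}P_{S_j|UZ}(s|u,z)\,d_j(s,\tilde s).\label{eq:est}
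\end{align}
It suffices to take $V=(A,X)$. In particular, one may require $|\mathcal V|\le|\mathcal X||\mathcal A|+1$.
\end{theorem}

The conditional distribution in \eqref{eq:est} is determined by the channel, so one fixed choice of the estimators serves every $P_{VAX}$. Conditions \eqref{eq:sum} and \eqref{eq:r2} leave room for a code whose total rate is below $I(V;B_1)$ and whose rate for each fixed $M_2$ is above $I(V;B_2)$. The next lemma covers both regimes. We write $\imath(v;b)=\log(P_{B|V}(b|v)/P_B(b))$ for the information density of a pair $(V,B)$.

\begin{lemma}\label{lem}
Let $(V,B)$ take finitely many values, and fix $R\ge0$ with $R\neq I(V;B)$. Let $C$ consist of $2^{nR}$ independent words $V^n(k)\sim P_V^n$, let $J$ be a uniform index independent of $C$, and let $B^n$ be the output of the memoryless channel $P_{B|V}$ with input $V^n(J)$. As $n\to\infty$ with $2^{nR}$ an integer,
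\begin{align}
H(J|B^n,C)\le n[R-I(V;B)]^++o(1).
\end{align}
\end{lemma}

\begin{IEEEproof}
Put $r_k=P_{B|V}^n(B^n|V^n(k))/P_B^n(B^n)$. Given $(B^n,C)$, index $k$ has probability $r_k/\sum_l r_l$. Given $(J,V^n(J),B^n)$, each word with $k\ne J$ still has distribution $P_V^n$, so its $r_k$ has conditional mean one. By Jensen's inequality,
\begin{align}
H(J|B^n,C)=\E\log\frac{\sum_k r_k}{r_J}\le\E\log(1+2^T),\label{eq:jensen}
\end{align}
where $T=nR-\log r_J$ is a sum of $n$ independent copies of the bounded variable $t=R-\imath(V;B)$.

Suppose that $\E t=R-I(V;B)<0$. The function $s\mapsto\E 2^{st}$ equals one at $s=0$ and has negative derivative there, so $\E2^{st}<1$ for some $s\in(0,1]$. Since $s\ln(1+x)\le\ln(1+x^s)\le x^s$ for $x\ge0$,
\begin{align}
\E\log(1+2^T)\le\frac{(\E2^{st})^n}{s\ln2}\longrightarrow0.\label{eq:moment}
\end{align}
If $\E t>0$, write $\log(1+2^T)=T+\log(1+2^{-T})$ and apply \eqref{eq:moment} to $-T$.
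\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We prove achievability for every $V$ and the converse with $V=U$. Together these also give the cardinality bound.

\emph{Achievability:} Fix $P_{VAX}$ and a tuple satisfying \eqref{eq:sum}--\eqref{eq:d}. Let $I_j=I(V;B_j)$, and let $\bar D_j$ be the right side of \eqref{eq:d}. Because $\mathcal{R}_{\mathrm{PS,Act}}$ is closed, we may lower each positive rate slightly to a rational number. Each of \eqref{eq:sum} and \eqref{eq:r2} is then strict unless its left side is zero. If $R_2=0$, put $R=R_1$. Otherwise choose a rational $R$ with
\begin{align}
\max(R_1,I_2)<R<I_1-R_2.\label{eq:R}
\end{align}
Let $n$ run over the multiples of a common denominator of $R,R_1,R_2$.

The transmitter appends $n(R-R_1)$ private uniform bits to $M_1$. This gives an index $L$, uniform on $[1:2^{nR}]$ and independent of $M_2$. Put $J=(M_2,L)$, and draw a codebook $C$ of independent words $V^n(m,\ell)\sim P_V^n$, one for each value of $J$. The transmitter generates $U^n$ from $V^n(J)$ through $P_{U|V}^n$ and estimates the states by \eqref{eq:est}. The receiver finds the most probable $J$ given $(B_1^n,C)$ and reads $\widehat M$ from it.

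\emph{Reliability:} Every distribution $p$ satisfies $1-\max_kp_k\le-\log\max_kp_k\le H(p)$. Applying this to the posterior distribution of $J$ gives
\begin{align}
\Pr[\widehat M\ne M]\le H(J|B_1^n,C)\longrightarrow0.\label{eq:a1}
\end{align}
The limit is trivial if $R+R_2=0$. Otherwise $R+R_2<I_1$, and it follows from Lemma~\ref{lem}.

\emph{Secrecy:} There is no leakage if $R_2=0$. Otherwise,
\begin{align}
I(M_2;B_2^n|C)&=I(J;B_2^n|C)-I(L;B_2^n|M_2,C)\nonumber\\
&\overset{(a)}{\le} nI_2-nR+H(L|B_2^n,M_2,C)\nonumber\\
&\overset{(b)}{\le} o(1),\label{eq:a2}
\end{align}
where $(a)$ uses $H(L|M_2,C)=nR$ and
\begin{align*}
I(J;B_2^n|C)\le I(J,C;B_2^n)=I(V^n(J);B_2^n)=nI_2.
\end{align*}
Step $(b)$ is Lemma~\ref{lem} for the words $V^n(m,\cdot)$ given $M_2=m$. They form a random codebook of rate $R>I_2$, and conditioning on the remaining words cannot increase the entropy.

\emph{Distortion:} Given $C$, the expected distortion $\Delta_j(C)$ is the average of the function $v\mapsto\E[d_j(S_j,\widehat S_j)|V=v]$ over all letters of all words of $C$. These letters are i.i.d.\ and there are at least $n$ of them, so
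\begin{align}
\E|\Delta_j(C)-\bar D_j|\le d_{\max}/\sqrt n.\label{eq:a3}
\end{align}

For a fixed codebook, add the error probability, the leakage, and the two deviations $|\Delta_j-\bar D_j|$. By \eqref{eq:a1}--\eqref{eq:a3}, the mean of this sum over $C$ tends to zero. For large $n$, some codebook therefore makes the sum at most $\delta$, and it satisfies \eqref{eq:rel}--\eqref{eq:dist}.

\vspace{.5em}
\emph{Converse:} Take a code satisfying \eqref{eq:rel}--\eqref{eq:dist} with $\delta\le1/2$, and let $P_U$ be the average of the distributions of $U_1,\dots,U_n$. Fano's inequality gives $H(M|B_1^n)\le n\epsilon$, where $\epsilon=H_b(\delta)+\delta(R_1+R_2)$ and $H_b$ is the binary entropy function.

\emph{Bounds on the rates:} Let $G$ stand either for a constant or for $B_2$. In both cases,
\begin{align}
&H(M|G^n)-n\epsilon\le I(M;B_1^n|G^n)\nonumber\\
&\quad\overset{(a)}{\le}H(B_1^n|G^n)-H(B_1^n|U^n,G^n)\nonumber\\
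&\quad\overset{(b)}{\le}\sum_{i=1}^n\big[H(B_{1,i}|G_i)-H(B_{1,i}|U_i,G_i)\big]\nonumber\\
&\quad\overset{(c)}{\le}nI(U;B_1|G),\label{eq:conv}
\end{align}
where $(a)$ uses the Markov chain $M-U^n-(B_1^n,B_2^n)$ and $(b)$ uses memorylessness. Step $(c)$ holds because $H(B_1|G)$ is concave in $P_U$ and $H(B_1|U,G)$ is linear in $P_U$.

For constant $G$, \eqref{eq:conv} reads
\begin{align}
R_1+R_2\le I(U;B_1)+\epsilon.\label{eq:c1}
\end{align}
For $G=B_2$, secrecy gives $H(M|B_2^n)\ge H(M_2|B_2^n)\ge nR_2-\delta$, and degradation gives $I(U;B_1|B_2)=I(U;B_1)-I(U;B_2)$. Hence
\begin{align}
R_2\le I(U;B_1)-I(U;B_2)+\epsilon+\delta.\label{eq:c2}
\end{align}

\emph{Bounds on the distortions:} The channel is memoryless and the encoders use no feedback. Thus, given $(U^n,Z^n)$, the state $S_{j,i}$ has distribution $P_{S_j|UZ}(\cdot|U_i,Z_i)$, and no estimate of it improves on $\Est_j(U_i,Z_i)$. Averaging over $i$ gives
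\begin{align}
D_j+\delta\ge\E[d_j(S_j,\Est_j(U,Z))].\label{eq:c3}
\end{align}

The right sides of \eqref{eq:c1}--\eqref{eq:c3} are continuous in $P_U$, which lies in a compact simplex. Letting $\delta\to0$ along a sequence on which $P_U$ converges yields \eqref{eq:sum}--\eqref{eq:d} with $V=U$. The same compactness argument extends this conclusion to limits of achievable tuples.
\end{IEEEproof}

\section{Nonasymptotic Inner Bound under Partial Secrecy}\label{sec:finite}
We now fix the tolerances and drop the assumption of degradation. As in \cite{WGY}, the eavesdropper's observation is compared with an i.i.d.\ sequence. We measure the difference in total variation, that is, half the $\ell_1$ distance.

For a given $P_{VAX}$, keep the notation $I_j$ and $\bar D_j$, and let $\sigma_j^2=\mathrm{Var}[\imath(V;B_j)]$. With $Q$ the standard normal tail function, define
\begin{align*}
a_1&=nI_1-\sqrt n\,\sigma_1Q^{-1}(\delta_r),\\
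a_2&=nI_2+\sqrt n\,\sigma_2Q^{-1}(\delta_{\mathrm{sec}}).
\end{align*}

\begin{theorem}\label{thm:finite}
Fix a channel as in Section~\ref{sec:model}, a distribution $P_{VAX}$, and $\delta_r,\delta_{\mathrm{sec}}\in(0,1)$. For all sufficiently large $n$, whenever $nR_j=\log|\mathcal M_j|$ satisfy
\begin{align}
n(R_1+R_2)&\le a_1-4\log n\label{eq:f1}\\
nR_2&\le a_1-a_2-4\log n,\label{eq:f2}
\end{align}
there is a code, with the estimators \eqref{eq:est}, such that
\begin{align}
\Pr[\widehat M\ne M]&\le\delta_r\label{eq:g1}\\
\tfrac12\big\|P_{M_2B_2^n}-P_{M_2}P_{B_2}^n\big\|_1&\le\delta_{\mathrm{sec}}\label{eq:g2}\\
\E[d_j(S_j^n,\widehat S_j^n)]&\le\bar D_j+d_{\max}/n,\quad j=1,2.\label{eq:g3}
\end{align}
\end{theorem}

The rate bounds differ from those of \cite[Theorem~2]{WGY} in three ways. First, we take no positive parts, so nothing is asserted when a right side is negative. Second, the tolerances are not reduced to $\theta\delta_r$ and $(1-\theta)\delta_{\mathrm{sec}}$; for the ordinary wiretap channel this loss was removed in \cite{YSP}. Third, the variances are not conditioned on $V$. An example after the proof shows that the conditional version is false.

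The proof combines the decoding bound of \cite{YAG} with the truncation argument for soft covering \cite{Hayashi06,Cuff}, and derives both. It quotes two standard facts. By the Berry--Esseen theorem \cite{Feller}, the distribution function of a standardized sum of $n$ i.i.d.\ bounded nonconstant variables is uniformly within $O(1/\sqrt n)$ of the normal one. By the Efron--Stein inequality \cite[Corollary~3.2]{BLM}, a function of $N$ independent variables that changes by at most $1/N$ when any one of them changes has variance at most $1/(4N)$.

\begin{IEEEproof}
Use the code of Section~\ref{sec:asymp}, padding $M_1$ so that $L$ is uniform on $[1:K]$, where $K$ is the least multiple of $|\mathcal M_1|$ with $K\ge n^22^{a_2}$. There are $N=K|\mathcal M_2|$ words. For large $n$ we have $a_2\ge0$, since $I_2=0$ forces $\sigma_2=0$. Also $K\le\max(|\mathcal M_1|,2n^22^{a_2})$, so \eqref{eq:f1} and \eqref{eq:f2} give
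\begin{align*}
n^2\le N\le 2^{a_1+1}/n^2.
\end{align*}
Let $\log\rho_j$ be a sum of $n$ independent copies of $\imath(V;B_j)$. We have $\log(nN)\le a_1-\log n+1$ and $\log(K/n)\ge a_2+\log n$. Therefore, for large $n$,
\begin{align}
\Pr[\rho_1<nN]&\le\delta_r-2/\sqrt n\label{eq:be1}\\
\Pr[\rho_2>K/n]&\le\delta_{\mathrm{sec}}-2/\sqrt n.\label{eq:be2}
\end{align}
Indeed, if $\sigma_j>0$, the shift by $\log n$ lowers the normal tail by an amount of order $(\log n)/\sqrt n$, which dominates the Berry--Esseen error. If $\sigma_j=0$, the probability is zero.

\emph{Reliability:} Define $r_k$ as in Lemma~\ref{lem}, with $B=B_1$. The mean probability of correct decoding is at least $\E[r_J/\sum_kr_k]$. Jensen's inequality, with the conditioning used for \eqref{eq:jensen}, bounds this below by $\E[\rho_1/(\rho_1+N)]$. The mean error probability is thus at most $\Pr[\rho_1<nN]+1/n$.

\emph{Secrecy:} Fix $M_2=m$. Draw $\tilde B^n\sim P_{B_2}^n$ independently of $C$, and put
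\begin{align*}
w_\ell&=P_{B_2|V}^n(\tilde B^n|V^n(m,\ell))/P_{B_2}^n(\tilde B^n),\\
W&=\frac1K\sum_{\ell=1}^Kw_\ell\,\mathbf 1\{w_\ell\le K/n\},
\qquad \mu=\E[W|\tilde B^n].
\end{align*}
Given $\tilde B^n$, the $w_\ell$ are i.i.d.\ with mean one, so $\mu\le1$ and $\mathrm{Var}[W|\tilde B^n]\le1/n$. Moreover, $\E\mu=\Pr[\rho_2\le K/n]$. By symmetry in $m$, the mean over $C$ of the left side of \eqref{eq:g2} is
\begin{align*}
\E\Big[1-\frac1K\sum_\ell w_\ell\Big]^+
&\le\E[1-\mu]+\E|W-\mu|\\
&\le\Pr[\rho_2>K/n]+1/\sqrt n.
\end{align*}

\emph{Choice of a codebook:} Consider four functions of $C$: the left side of \eqref{eq:g2}, the two ratios $\Delta_j(C)/d_{\max}$, and the probability of decoding $J$ incorrectly,
\begin{align*}
1-\frac1N\sum_{b^n}\max_kP_{B_1|V}^n(b^n|V^n(k)).
\end{align*}
Each changes by at most $1/N$ when one word is replaced, so their variances sum to at most $1/N\le1/n^2$. For some codebook, all four are therefore within $1/n$ of their means. With \eqref{eq:be1}, \eqref{eq:be2}, and $\E\Delta_j(C)=\bar D_j$, this gives \eqref{eq:g1}--\eqref{eq:g3}.
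\end{IEEEproof}

To see that the variances cannot be conditioned on $V$, take trivial states and actions. Let $V=X=(X',X'')$ be a pair of independent bits with means $1/4$ and $1/2$, and let $Y_1=X$ and $Y_2=X'$. Both information densities are functions of $V$, so both conditional variances vanish. The conditional version would then allow $R_2=0$ and $nR_1=nH(V)-O(\log n)$ for any positive tolerances. Consider
\begin{align*}
\mathcal T=\big\{x^n:P_V^n(x^n)\ge2^{-nH(V)+n^{1/4}}\big\}.
\end{align*}
By the central limit theorem, $P_V^n(\mathcal T)\to1/2$. Whether $X^n\in\mathcal T$ is determined by $Y_2^n$, so \eqref{eq:g2} forces $\Pr[X^n\in\mathcal T]\ge1/2-\delta_{\mathrm{sec}}-o(1)$. On the other hand, $|\mathcal T|\le2^{nH(V)-n^{1/4}}$, so
\begin{align*}
\Pr[\widehat M=M,\ X^n\in\mathcal T]\le|\mathcal T|\,2^{-nR_1}\longrightarrow0.
\end{align*}
For large $n$, such codes therefore cannot exist if $\delta_r+\delta_{\mathrm{sec}}<1/2$.

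\section{Conclusion}
Theorem~\ref{thm:main} follows from one equivocation estimate, used once for each receiver, and one converse inequality, used once for each rate. Degradation enters only in the converse, at \eqref{eq:c2}. Theorem~\ref{thm:finite} shows that the same code gives a second-order inner bound at large blocklengths, whether or not the channel is degraded.

We have not addressed a matching second-order converse. Another question is whether Lemma~\ref{lem} can also shorten the proofs in \cite{GBSY,WGYactions}, where feedback is used to generate a secret key.

\end{document}
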